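# Minimax Regret for Tracking Dynamic Point Processes on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Events at one node of a network often raise the rate of events at other nodes, and these rates must be forecast while the network is still unknown. Hall and Willett gave an online method for this task with regret $O((1+V)\sqrt T)$, where $T$ is the horizon and $V$ is the total deviation of the comparator from Hawkes dynamics. We determine the minimax regret up to constant factors. With the model parameters fixed, it is $\Theta(\log T+\min\{V,T\})$. More generally, suppose each of $p$ actors has at most $s$ sources of influence and the horizon is polynomially long. For $V\le pT$, the minimax regret is then of order $ps\log T+V\,\Gamma(pT/V)$, where $\Gamma$ is an explicit function with four regimes. The constants do not depend on the network size, the decay rate or the bin width. The upper bounds hold for arbitrary data and require no knowledge of $V$. For dense networks and a fixed decay rate, a streaming algorithm attains the optimal order.

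## I. Introduction

Messages provoke replies, neurons excite other neurons, and earthquakes produce aftershocks. In each case an observer sees the times and sources of events, but not the network that links them. The multivariate Hawkes process is a standard model for such data. Since it is rarely exact, a forecaster should also compete with rate sequences that follow it only approximately.

Hall and Willett [1] posed this as an online learning problem. Their main result [1, Theorem 2] treats exponential influence functions and an unknown network. It bounds the regret by $C(1+V)\sqrt T$, where $V$ measures how far the comparator departs from the dynamics of the best network. This bound is trivial once $V$ reaches $\sqrt T$.

Better rates have since been proved for related problems. For convex losses and known nonexpansive dynamics, Zhang, Lu and Zhou [2] obtained $O(\sqrt{T(1+V)})$. For exp-concave losses, Baby and Wang [3] obtained $\widetilde O(T^{1/3}P^{2/3})$ in terms of the ordinary path length $P$. The dependence on the dimension $d$ was improved in [4], [5], and Li et al. [6] reached the optimal factor $d^{1/3}$. The portfolio loss is treated in [7]. A Hawkes rate jumps at every event, so $P$ can be linear in $T$ even when $V=0$. For Hawkes processes themselves, Yang et al. [8] proved logarithmic regret against a fixed nonparametric model, without a tracking term.

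These results leave three questions:

- (a) What is the correct joint dependence on $T$ and $V$?
- (b) How does it change with the memory of the process and the bin width?
- (c) What is the cost of not knowing the network?

We answer all three with matching upper and lower bounds. In the setting of [1], the answer is $\log T+\min\{V,T\}$. For $V\le T$, its tracking term is smaller than even $T^{1/3}V^{2/3}$, by the factor $(T/V)^{1/3}$. The cube-root rate is correct only when the memory is long relative to $T/V$.

Section II states the problem, and Section III credits the online learning tools we use. Section IV gives two properties of the loss and the dynamics. Section V presents the algorithms and their regret bounds, and Section VI gives their computational cost. Section VII contains the lower bound. All proofs are in the appendices.

## II. Problem Formulation

There are $p$ actors, observed over $n$ bins of width $\delta$, and $T=n\delta$. The vector $x_t\in[0,m]^p$ holds the event counts in bin $t$. Before that bin, the forecaster chooses a rate vector $\hat\lambda_t\in(0,\infty)^p$. Up to a term that does not involve the rates, the loss of [1] is
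$$\ell_t(\lambda)=\sum_{k=1}^p\big(\delta\lambda_k-x_{t,k}\log\lambda_k\big).$$
For the influence function $\alpha^\tau$ with $0<\alpha<1$, put $a=\alpha^\delta$. The Hawkes dynamical model is
$$\Phi_t(\lambda,W)=a\lambda+Wy_t+(1-a)\bar\mu .$$
Here $y_{t,k}$ is the sum of $\alpha^{\delta(t+1)-\tau}$ over the event times $\tau$ of actor $k$ in bin $t$. Thus $0\le y_t\le ax_t$, and $y_t=ax_t$ if events occur at the right ends of bins.

The baseline $\bar\mu$ lies in $\Lambda=[\lambda_{\min},\lambda_{\max}]^p$, and the network $W$ lies in $\mathcal W=[0,W_{\max}]^{p\times p}$. The baseline, the decay rate, these bounds and the horizon are known.

**Definition 1.** The *regret* against $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)\in\Lambda^n$ and the *deviation* of $\boldsymbol\lambda$ from $W$ are
$$R(\boldsymbol\lambda)=\sum_{t=1}^n\big[\ell_t(\hat\lambda_t)-\ell_t(\lambda_t)\big],\qquad V_W(\boldsymbol\lambda)=\sum_{t=1}^{n-1}\|\lambda_{t+1}-\Phi_t(\lambda_t,W)\|_1 .$$

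Hall and Willett use the Euclidean norm. The two deviations differ by a factor of at most $\sqrt p$, and their constant is allowed to depend on $p$. They also assume $\lambda_{\max}>m/\delta$, which for integer counts forces $\lambda_{\max}$ to grow as the bins shrink. We do not assume this.

**Units.** By enlarging the bounds if necessary, we may suppose $m\ge\delta\lambda_{\min}$ and $\kappa:=\lambda_{\max}/\lambda_{\min}\ge2$. Divide $x_t,y_t$ by $m$ and all rates by $\lambda_{\min}$. Multiply $W$ by $m/\lambda_{\min}$ and $\delta$ by $\lambda_{\min}/m$, keeping $n$ and $a$ fixed. This divides every regret by $m$ and every deviation by $\lambda_{\min}$. From now on, therefore,
$$x_t\in[0,1]^p,\qquad \Lambda=[1,\kappa]^p,\qquad \delta\le1 .$$
We assume $T=n\delta\ge2$ in these units and write
$$H=\frac1{1-a},\qquad M=\delta H,\qquad N=\sum_{t=1}^n\|x_t\|_1 .$$
The memory of the process is $H$ bins, or $M$ time units. For a fixed decay rate, $M$ stays between two positive constants as $\delta\to0$.

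Throughout, $C$ denotes a constant that depends only on $\kappa$, and $c>0$ denotes an absolute constant. When a single actor is under discussion, we drop its index and write $\ell_t(u)=\delta u-x_t\log u$.

## III. Online Learning

### A. Online Learning in Non-Dynamic Environments

We use Vovk's aggregating algorithm [9] to combine forecasters. For streaming estimation of the network we use a variant of the online Newton step [10]. The variant treats the known part of the next loss in advance, as in [11], and restricts the parameter to a slab determined by the current features, as in [12]. The use of a recursively updated vector that makes the rates affine in $W$ comes from [1].

### B. Online Learning in Dynamic Environments

Tracking by means of a relative entropy projection after each update is due to Herbster and Warmuth [13]. Zhang, Zhao and Sugiyama [4] analyze a moving comparator by replacing it with a distribution centered on it, and Wang et al. [5] use unbiased random sequences for a similar purpose.

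We combine these ideas with two choices suited to point processes. First, we track the logarithm of the ratio between the comparator and a Hawkes rate. This makes the cost of randomization independent of the observed counts. Second, we project onto distributions whose neighboring masses have bounded ratio. The grid spacing and the ratio bound can then be tuned separately, which produces the different regimes.

## IV. Loss Function and Dynamic Model

### A. Mixing rates

In an empty bin the loss is linear, so it is not exp-concave in the rate. It is nevertheless mixable, uniformly in $\delta$. For a probability vector $\pi$ and positive rates $u(i)$, define
$$\operatorname{mix}(\pi,u)=-\frac1\delta\log\sum_i\pi(i)e^{-\delta u(i)} .$$

**Lemma 1.** *For every $x_t\in[0,1]$,*
$$\ell_t(\operatorname{mix}(\pi,u))\le-\log\sum_i\pi(i)e^{-\ell_t(u(i))}.$$

To *aggregate* forecasters $u_t(i)$ with prior $\pi_1$, we predict $\operatorname{mix}(\pi_t,u_t)$ and update $\pi_{t+1}(i)\propto\pi_t(i)e^{-\ell_t(u_t(i))}$. The bounds of Lemma 1 telescope, so the total loss exceeds that of forecaster $i$ by at most $\log(1/\pi_1(i))$.

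### B. Dynamical models

Fix an actor, with row $w$ of the network and baseline $\bar\mu$. The clipped dynamics
$$F_t^w(u)=\min\{\kappa,\ au+\langle w,y_t\rangle+(1-a)\bar\mu\}$$
map $[1,\kappa]$ into itself. Call a real sequence $\rho_1,\dots,\rho_n$ *$v$-regular* if
$$\max_t|\rho_t|\le\log\kappa,\qquad\sum_{t<n}|\rho_{t+1}-\rho_t|\le2v,\qquad\sum_{t\le n}|\rho_t|\le Hv .$$

**Lemma 2.** *Let $b_1,\lambda_1,\dots,\lambda_n\in[1,\kappa]$ and $b_{t+1}=F_t^w(b_t)$. Then $\rho_t=\log(\lambda_t/b_t)$ is $v$-regular for*
$$v=|\lambda_1-b_1|+\sum_{t<n}\big|\lambda_{t+1}-a\lambda_t-\langle w,y_t\rangle-(1-a)\bar\mu\big| .$$

Both $\lambda_t$ and $b_t$ may jump at every event, but the variation of their log ratio is controlled by the deviation alone.

## V. Proposed Algorithms

For $z\ge1$, define
$$L=\log\big(e+zM^{-3/2}\big),\qquad g=\log(e+L/M),\qquad\psi=\sqrt{ML}+L/g,$$
$$\Gamma(z)=\min\{z^{1/3},\ \psi,\ H\}. \tag{1}$$
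The function $\Gamma$ is nondecreasing, because $u/\log(e+u)$ increases with $u$. Since $L\ge1$ and $1/M\le e^L$, we have $g\le\log((1+L)e^L)\le2L$. Hence $\Gamma\ge1/2$.

The tracking term in our bounds is
$$\Psi(V)=V\,\Gamma(pT/V)\qquad(0<V\le pT),$$
with $\Psi(0)=0$ and $\Psi(V)=pT$ for $V>pT$.

### A. Proposed algorithm - $W$ Known

The basic procedure works at one actor. It receives a *base rate* $b_t\in[1,\kappa]$, which may be any function of the past, and learns a multiplicative correction to it.

> **Algorithm 1: Projected filter, with parameters $h>0$ and $\gamma\ge h+2$**
>
> Set $J=\lceil h^{-1}\log\kappa\rceil+1$. Let $\mathcal C$ be the set of distributions on $\{-J,\dots,J\}$ with $e^{-\gamma}\pi(j)\le\pi(j+1)\le e^{\gamma}\pi(j)$ for $-J\le j<J$. Let $\pi_1$ be uniform. For $t=1,\dots,n$:
>
> 1. Set $u_t(j)=b_te^{hj}$ and predict $\hat\lambda_t=\operatorname{mix}(\pi_t,u_t)$.
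> 2. Observe $x_t$ and set $\tilde\pi_{t+1}(j)\propto\pi_t(j)e^{-\ell_t(u_t(j))}$.
> 3. Set $\pi_{t+1}=\arg\min_{\pi\in\mathcal C}\mathrm{KL}(\pi\|\tilde\pi_{t+1})$.

**Lemma 3.** *For every $v$-regular sequence $\rho$, Algorithm 1 satisfies*
$$\sum_{t}\big[\ell_t(\hat\lambda_t)-\ell_t(b_te^{\rho_t})\big]\le\log(2J+1)+\frac{2\gamma v}{h}+Ce^{3h}\min\{h^2T,\ hMv+h^2e^{-\gamma}T\}.$$

For $z\ge1$, define a forecaster $\mathcal A_z$ by the first case that applies.

| Case | Condition | Forecaster |
|---|---|---|
| (i) | $\Gamma(z)=H$ | predict $b_t$ |
| (ii) | $\Gamma(z)=z^{1/3}$ | Algorithm 1 with $h=z^{-1/3}$, $\gamma=3$ |
| (iii) | $\Gamma(z)=\psi$ and $L\le M$ | Algorithm 1 with $h=\sqrt{L/M}$, $\gamma=3L$ |
| (iv) | $\Gamma(z)=\psi$ and $L>M$ | Algorithm 1 with $h=g/6$, $\gamma=3L$ |

The requirement $\gamma\ge h+2$ holds because $h\le1$ in (ii) and (iii), and $h\le L/3$ in (iv).

The *corrector* aggregates, with a uniform prior, the forecaster $\kappa b_t$ and the forecasters $\mathcal A_z$ for all powers of two $z\in[1,(pT)^{3/2}]$.

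**Lemma 4.** *Run a corrector at each actor, with base rates $b_t\in\Lambda$. Suppose $(\rho_{t,k})_t$ is $v_k$-regular for each $k$, and let $V\ge\sum_kv_k$. Then, with products taken coordinatewise,*
$$\sum_t\big[\ell_t(\hat\lambda_t)-\ell_t(b_te^{\rho_t})\big]\le C\big(p\log(pT)+\Psi(V)\big).$$

Lemmas 2 and 4 immediately give the result for a known network.

**Theorem 1 (Tracking regret, $W$ known).** *At each actor, run the corrector on the clipped dynamics of $W$, started at $\bar\mu$. For all data, all $\boldsymbol\lambda\in\Lambda^n$ and all $V\ge\|\lambda_1-\bar\mu\|_1+V_W(\boldsymbol\lambda)$,*
$$R(\boldsymbol\lambda)\le C\big(p\log(pT)+\Psi(V)\big).$$

### B. Proposed algorithm - $W$ Unknown

Let $\bar N\ge1$ be a known upper bound on $N$. The choice $\bar N=pn$ is always valid. Put $\eta=1/T$. Let $\mathcal G$ consist of the numbers $(\eta/\bar N)(1+\eta)^i$, $i=0,1,\dots$, up to and including the first that is at least $W_{\max}$. Let $\mathcal B=\{\min(\kappa,(1+\eta)^i):i\ge0\}$.

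> **Algorithm 2: Aggregation over networks**
>
> At each actor:
>
> 1. For every $(w,b_1)\in(\mathcal G\cup\{0\})^p\times\mathcal B$, run a corrector with base rates $b_{t+1}=F_t^w(b_t)$.
> 2. Aggregate these correctors with prior proportional to $(p|\mathcal G|)^{-\|w\|_0}$.

Here $\|\cdot\|_0$ counts nonzero entries. The next theorem is our main upper bound.

**Theorem 2 (Tracking regret of Algorithm 2).** *Let $D=pT\log(e+\bar NW_{\max})$. For all data with $N\le\bar N$, all $\boldsymbol\lambda\in\Lambda^n$, all $W\in\mathcal W$ and all $V\ge V_W(\boldsymbol\lambda)$,*
$$R(\boldsymbol\lambda)\le C\big((p+\|W\|_0)\log D+\Psi(V)\big).$$

Since $\Gamma\le H$, fixing the model parameters gives
$$R(\boldsymbol\lambda)=O\Big(\log T+\min\big\{T,\ \min_{W\in\mathcal W}V_W(\boldsymbol\lambda)\big\}\Big).$$
This replaces the bound $O((1+V)\sqrt T)$ of [1]. In particular, the regret is sublinear whenever $V=o(T)$.

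The theorem also covers parameters that vary with $T$. With $\bar N=pn$, the bin width enters the network term only through $\log\log(1/\delta)$. The quantity $\Gamma(z)$, at $z=pT/V$, is the price of one unit of deviation. When $1\ll M\ll H$, it passes through four regimes as deviations become rarer.

| Range | Order of $\Gamma(z)$ |
|---|---|
| $z\le M^{3/2}$ | $z^{1/3}$ |
| $z>M^{3/2}$ and $L\le M$ | $\sqrt{ML}$ |
| $L>M$ and $L/g\le H$ | $L/\log(e+L/M)$ |
| $L/g>H$ | $H$ |

The first regime is the rate known from path-length bounds. The second reflects Gaussian fluctuations of the count over one memory length, and resembles the rate for estimation over $\ell_1$ balls [14]. The third reflects Poisson bursts. In the fourth, a burst fills every bin.

### C. Proposed algorithm - $W$ Unknown, streaming version

Algorithm 2 keeps many candidate networks. The next algorithm keeps a single estimate. Define $K_t\in\mathbb R^{p+1}$ by $K_1=(0,\dots,0,1)$ and $K_{t+1}=aK_t+(y_t,0)$. Write $\|\theta\|_A^2=\theta^\top A\theta$.

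> **Algorithm 3: Newton step followed by correction**
>
> At each actor, set $\tilde\theta_1=0$ and $A_0=\mathrm{Id}/(pW_{\max}^2+\kappa^2)$. For $t=1,\dots,n$:
>
> 1. Let $\hat\theta_t$ minimize $\delta\langle\theta,K_t\rangle+\frac12\|\theta-\tilde\theta_t\|_{A_{t-1}}^2$ subject to $\bar\mu+\langle\theta,K_t\rangle\in[1,\kappa]$.
> 2. Pass the base rate $\hat b_t=\bar\mu+\langle\hat\theta_t,K_t\rangle$ to the corrector, and output its prediction.
> 3. Observe $x_t$. Set $A_t=A_{t-1}+\kappa^{-2}x_tK_tK_t^\top$ and $\tilde\theta_{t+1}=\hat\theta_t+(x_t/\hat b_t)A_t^{-1}K_t$.

**Theorem 3 (Tracking regret of Algorithm 3).** *Let $\boldsymbol\lambda\in\Lambda^n$ and $W\in\mathcal W$. Suppose the trajectory $b_1=\lambda_1$, $b_{t+1}=\Phi_t(b_t,W)$ stays in $\Lambda$ on the observed data. Then for all $V\ge V_W(\boldsymbol\lambda)$,*
$$R(\boldsymbol\lambda)\le C\Big(p^2\log\big(pT(1+N)(1+W_{\max})\big)+\Psi(V)+\min\{MV,pT\}\Big).$$

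The last term is at most $(1+2M)\Psi(V)$. For a fixed decay rate, it therefore changes only the constant.

The hypothesis holds whenever the dynamics map $\Lambda$ into itself, as they do in the framework of [1]. With fixed model parameters, it can always be arranged by running the algorithm with $\kappa+pW_{\max}H$ in place of $\kappa$.

*Remark.* The corrector may predict outside $\Lambda$. The rates $\hat b_t$ stay in $\Lambda$ and do not use the horizon. Appendix F shows that these rates alone satisfy Theorem 3 with the last two terms replaced by $HV$. For fixed parameters, this is still $O(\log T+V)$.

## VI. Computational Complexity

We count arithmetic operations, exponentials and logarithms at unit cost.

The projection in Algorithm 1 takes $O(J^2)$ operations. To compute it, minimize $\sum_jf_j(u_j)$, where $f_j(u)=u\log(u/\tilde\pi(j))-u$, under the ratio constraints alone, and then normalize. Dynamic programming gives the convex value functions
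$$E_j(u)=f_j(u)+\min\{E_{j-1}(u'):e^{-\gamma}u\le u'\le e^{\gamma}u\}.$$
The inner minimum is attained by clipping the minimizer of $E_{j-1}$ to the interval. Hence $E_j'$ is piecewise affine in $\log u$ and gains at most two pieces at each step, which gives the stated cost. Appendix D shows that $J\le C\Gamma(z)$. For a fixed decay rate, one corrector thus costs $O(\log^3(pT))$ per bin.

Step 1 of Algorithm 3 has a closed form. Put $\tilde b=\bar\mu+\langle\tilde\theta_t,K_t\rangle$ and $\sigma=K_t^\top A_{t-1}^{-1}K_t$. Then $\hat b_t$ is $\tilde b-\delta\sigma$ clipped to $[1,\kappa]$, and
$$\hat\theta_t=\tilde\theta_t+\sigma^{-1}(\hat b_t-\tilde b)A_{t-1}^{-1}K_t .$$
Each actor stores $A^{-1}$ and $A^{-1}K_t$. The matrix needs a rank-one update only when that actor has an event. Apart from the correctors, a bin therefore costs $O(p^2(1+\|x_t\|_0))$ operations in total, and the memory is $O(p^3)$. When bins contain $O(1)$ events on average, this matches the $O(p^2)$ time per bin of [1].

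Algorithm 2 is exponential in $p$ in general. If each row is known to have at most $s$ nonzero entries, it can be restricted to $D^{O(s)}$ correctors per actor.

## VII. Lower Bounds

For $1\le s\le p$ and $V\ge0$, let $\mathcal R(s,V)$ be the infimum, over all deterministic forecasters with positive predictions, of the worst-case regret. The worst case is over all data and all $\boldsymbol\lambda\in\Lambda^n$ such that $V_W(\boldsymbol\lambda)\le V$ for some $W\in\mathcal W$ with at most $s$ nonzero entries per row.

**Theorem 4 (Minimax regret).** *There is an absolute constant $T_0$ with the following property. Suppose $\bar\mu=\mathbf 1$, $\delta\le1/4$, $T\ge T_0$ and*
$$\max\Big\{p,\ M,\ \frac1M,\ \frac1{aW_{\max}},\ \log\frac{W_{\max}}\delta\Big\}\le T^{1/20}. \tag{2}$$
*Then for every $1\le s\le p$ and $V\ge0$,*
$$c\big(ps\log T+\Psi(V)\big)\le\mathcal R(s,V)\le C\big(ps\log T+\Psi(V)\big).$$
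*Algorithm 2 attains the upper bound for all $s$ and $V$ simultaneously.*

The exponent in (2) has not been optimized. For fixed parameters, the theorem gives $\Theta(\log T+\min\{V,T\})$. If instead the decay rate is fixed and $\delta=1/T$, the tracking term has order
$$V\,\frac{\log(pT/V)}{\log\log(pT/V)}\qquad(1\le V\le pT/16).$$
So no bound that is linear in $V$ can hold uniformly in the bin width.

The lower bound uses only binary counts, and comparators that satisfy the hypothesis of Theorem 3. Algorithm 3 is therefore also optimal for $s=p$ when $M$ is bounded and $1/\delta$ and $W_{\max}$ are at most polynomial in $T$.

## VIII. Conclusion

The regret of tracking a Hawkes process on an unknown network is the sum of a logarithmic cost for each edge and a cost $\Gamma$ for each unit of deviation from the model. Under the conditions of Theorem 4, neither can be reduced by more than a constant factor. We have not optimized the dependence on $\kappa$. We also leave open whether the optimal order can be attained in polynomial time when both the in-degree and the memory $M$ are unbounded.

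## Appendix A: Proof of Lemma 1

Let $\hat u=\operatorname{mix}(\pi,u)$ and $X=e^{-\delta u(i)}$ with $i\sim\pi$, so that $\mathbb EX=e^{-\delta\hat u}$. Concavity of $-X\log X$ gives $\mathbb E[uX]\le\hat u\,\mathbb EX$. For $x\in[0,1]$, Hölder's inequality gives
$$\mathbb E[u^xX]\le(\mathbb E[uX])^x(\mathbb EX)^{1-x}\le\hat u^xe^{-\delta\hat u}.$$
Taking negative logarithms proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Write $F_t=F_t^w$, and let $d_t$ be the $t$-th term of the sum defining $v$. Since $\lambda_{t+1}\le\kappa$, we have $|\lambda_{t+1}-F_t(\lambda_t)|\le d_t$. The map $F_t$ is $a$-Lipschitz, so
$$|\lambda_{t+1}-b_{t+1}|\le a|\lambda_t-b_t|+d_t .$$
Summing gives $\sum_t|\lambda_t-b_t|\le Hv$. The logarithm is 1-Lipschitz on $[1,\kappa]$, so $\sum_t|\rho_t|\le Hv$. Clearly $|\rho_t|\le\log\kappa$.

Let $\rho_t'=\log(F_t(\lambda_t)/F_t(b_t))$. The map $\xi\mapsto\log F_t(e^\xi)$ is nondecreasing and 1-Lipschitz, so $\rho'_t$ lies between $0$ and $\rho_t$. Also $|\rho_{t+1}-\rho_t'|\le d_t$. Therefore
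$$|\rho_{t+1}-\rho_t|\le d_t+|\rho_t|-|\rho_t'|\le2d_t+|\rho_t|-|\rho_{t+1}| .$$
The sum over $t$ is at most $2\sum_td_t+|\rho_1|\le2v$. ∎

## Appendix C: Proof of Lemma 3

**Comparator distributions.** For $|i|\le J$, let $G_i(j)\propto e^{-\gamma|j-i|}$ on $\{-J,\dots,J\}$. Then $G_i\in\mathcal C$ and $G_i(j)\le e^{-\gamma|j-i|}$. The mean $\zeta_i$ of $G_i$ satisfies $\zeta_{-i}=-\zeta_i$ and
$$|\zeta_i-i|\le\sum_{d\ge1}de^{-2d}<\tfrac15 .$$
Thus the means increase strictly, and $h\zeta_J\ge\log\kappa$.

For $|\rho|\le\log\kappa$, choose $i$ with $\zeta_i\le\rho/h\le\zeta_{i+1}$. Let $Q_\rho$ be the mixture of $G_i$ and $G_{i+1}$ with mean $\rho/h$. It belongs to $\mathcal C$, because $\mathcal C$ is convex.

The ratio $G_{i+1}(j)/G_i(j)$ is nondecreasing in $j$, so $Q_\rho$ increases stochastically with $\rho$. If $|f(j+1)-f(j)|\le\gamma$ for all $j$, then both functions $\gamma j\pm f(j)$ are nondecreasing. It follows that
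$$|\mathbb E_{Q_\rho}f-\mathbb E_{Q_{\rho'}}f|\le\gamma|\rho-\rho'|/h. \tag{3}$$

**Regret against these distributions.** Write $Q_t=Q_{\rho_t}$. Lemma 1 and the update rule give
$$\ell_t(\hat\lambda_t)-\mathbb E_{Q_t}\ell_t(u_t(j))\le\mathbb E_{Q_t}\log\frac{\tilde\pi_{t+1}}{\pi_t}\le\mathbb E_{Q_t}\log\frac{\pi_{t+1}}{\pi_t}.$$
The last step uses the Pythagorean inequality [15]: if $\pi$ minimizes $\mathrm{KL}(\cdot\|\tilde\pi)$ over a convex set containing $Q$, then $\mathrm{KL}(Q\|\pi)\le\mathrm{KL}(Q\|\tilde\pi)$. The right-hand sides sum to
$$\mathbb E_{Q_n}\log\pi_{n+1}-\mathbb E_{Q_1}\log\pi_1+\sum_{t<n}(\mathbb E_{Q_t}-\mathbb E_{Q_{t+1}})\log\pi_{t+1}\le\log(2J+1)+\frac{2\gamma v}h, \tag{4}$$
where we applied (3) to $f=\log\pi_{t+1}$.

**Cost of randomization.** Let $\phi(u)=e^u-1-u$ and $\varepsilon(\rho)=\mathbb E_{Q_\rho}\phi(hj-\rho)$. Since $\mathbb E_{Q_t}[hj]=\rho_t$, the terms containing $x_t$ cancel, and
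$$\mathbb E_{Q_t}\ell_t(u_t(j))-\ell_t(b_te^{\rho_t})=\delta b_te^{\rho_t}\varepsilon(\rho_t)\le\kappa^2\delta\,\varepsilon(\rho_t). \tag{5}$$
We claim that
$$\varepsilon(\rho)\le Ce^{3h}\min\{h^2,\ h|\rho|+h^2e^{-\gamma}\}. \tag{6}$$

We use $0\le\phi(u)\le u^2e^{|u|}/2$. In either component of $Q_\rho$, a point $j$ at distance $d$ from the center satisfies $|hj-\rho|\le h(d+2)$. The center thus contributes at most $2h^2e^{2h}$ to the expectation under that component. The remaining points contribute at most
$$\sum_{d\ge1}h^2(d+2)^2e^{h(d+2)-\gamma d}\le h^2e^{3h-\gamma}\sum_{d\ge1}(d+2)^2e^{-2(d-1)}\le Ch^2e^{3h-\gamma}.$$
This proves the first bound in (6). It also proves the second when $|\rho|\ge4h/5$.

If $|\rho|<4h/5$, then $Q_\rho=(1-\omega)G_0+\omega G_{\pm1}$ with $\omega=|\rho|/(h\zeta_1)\le2|\rho|/h$. The component $G_{\pm1}$ contributes at most $C\omega h^2e^{3h}\le Ch|\rho|e^{3h}$. The center of $G_0$ contributes at most $\phi(-\rho)\le h|\rho|e^h$, and its other points were bounded above. This proves (6).

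Finally, sum (5) using (6) and $\delta\sum_t|\rho_t|\le Mv$, and add (4). ∎

## Appendix D: Proof of Lemma 4

We first show that, at one actor and for $v$-regular $\rho$, the regret of $\mathcal A_z$ against $b_te^{\rho_t}$ is at most
$$C\,\Gamma(z)(v+T/z)+C\log(2z). \tag{7}$$
In case (i), this follows from
$$\ell_t(b)-\ell_t(be^\rho)=\delta b(1-e^\rho)+x_t\rho\le(\kappa+1)|\rho|. \tag{8}$$
In the other cases $1/h\le12\Gamma(z)$, so $J\le C\Gamma(z)\le Cz^{1/3}$. It remains to bound the last two terms of Lemma 3.

*Case (ii).* They are at most $C(z^{1/3}v+z^{-2/3}T)$, as required.

*Case (iii).* Here $h\le1$, $\gamma/h=3\sqrt{ML}$ and $hM=\sqrt{ML}$. Since $e^{-L}\le M^{3/2}/z$,
$$h^2e^{-\gamma}\le e^{-L}/M\le\sqrt M/z\le\Gamma(z)/z .$$

*Case (iv).* Here $\gamma/h=18L/g$. With $u=L/M>1$,
$$e^{3h}hM=\frac Lg\cdot\frac{\sqrt{e+u}\,\log^2(e+u)}{6u}\le C\frac Lg .$$
Using $h\le L/3$ and $e^{-L}\le M^{3/2}/z\le L^{3/2}/z$, we also have
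$$e^{3h}h^2e^{-\gamma}\le L^2e^{-2L}\le L^{7/2}e^{-L}/z\le C\Gamma(z)/z .$$
This proves (7).

Put $U=pT$. Sum (7) over the actors with a common $z$ from the grid, and add the cost of aggregation. The total regret is at most
$$C\,\Gamma(z)(V+U/z)+Cp\log U .$$

- If $U^{-1/2}\le V\le U$, take the largest power of two $z\le U/V$. Since $\Gamma$ is nondecreasing, $\Gamma(z)(V+U/z)\le3\Psi(V)$.
- If $V<U^{-1/2}$, take the largest $z$ in the grid. Then $\Gamma(z)\le\sqrt U$, so $\Gamma(z)(V+U/z)\le3$.
- If $V>U$, compare with the forecaster $\kappa b_t$ instead. Since $\kappa b_t\ge b_te^{\rho_t}$, its total regret is at most $\kappa^2U$. ∎

## Appendix E: Proof of Theorem 2

Fix an actor, with row $w$ of $W$. Set $b_1=\lambda_1$, $b_{t+1}=F_t^w(b_t)$ and $\rho_t=\log(\lambda_t/b_t)$. By Lemma 2, these sequences are $v_k$-regular with $\sum_kv_k=V_W(\boldsymbol\lambda)$.

Round each nonzero entry of $w$ up to $\mathcal G$, and round $b_1$ up to $\mathcal B$. The results satisfy
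$$w_j\le w_j'\le(1+\eta)w_j+\eta/\bar N,\qquad b_1\le b_1'\le(1+\eta)b_1 .$$
Let $b_{t+1}'=F_t^{w'}(b_t')$. By induction,
$$b_t\le b_t'\le(1+\eta)b_t+\frac\eta{\bar N}\sum_{u<t}\|y_u\|_1 .$$
Indeed, the affine update carries both inequalities from $t$ to $t+1$, and taking the minimum with $\kappa$ preserves them. Since $b_t\ge1$, we obtain $1\le b_t'/b_t\le1+2\eta$. Hence
$$\sum_t\big[\ell_t(b_t'e^{\rho_t})-\ell_t(\lambda_t)\big]\le\sum_t2\eta\delta\lambda_t\le2\kappa .$$
Apply Lemma 4 to the base rates $b_t'$ and the same sequences $\rho_t$. The $p$ correctors selected in this way have total regret at most $C(p\log(pT)+\Psi(V))$ against $\boldsymbol\lambda$.

At each actor, the normalizing constant of the prior is $|\mathcal B|(1+1/p)^p\le e|\mathcal B|$. Moreover,
$$|\mathcal B|\le CT,\qquad|\mathcal G|\le2+2T\log(e+T\bar NW_{\max}).$$
Aggregation therefore costs at most $\log(e|\mathcal B|)+\|w\|_0\log(p|\mathcal G|)\le C(1+\|w\|_0)\log D$. Summing over the actors completes the proof. ∎

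## Appendix F: Proof of Theorem 3

Fix an actor, and let $\theta=(w,\lambda_1-\bar\mu)$. Then $b_t=\bar\mu+\langle\theta,K_t\rangle$, so by hypothesis $\theta$ is feasible in step 1 at every time. Also $\|\theta\|_{A_0}\le1$.

Put $r_t=\hat b_t-b_t=\langle\hat\theta_t-\theta,K_t\rangle$. The second derivative of the logarithm is at most $-\kappa^{-2}$ on $[1,\kappa]$, so
$$\ell_t(\hat b_t)-\ell_t(b_t)\le\delta r_t-\frac{x_tr_t}{\hat b_t}-\frac{x_tr_t^2}{2\kappa^2}.$$
The optimality condition in step 1 gives
$$\delta r_t\le\tfrac12\|\theta-\tilde\theta_t\|_{A_{t-1}}^2-\tfrac12\|\theta-\hat\theta_t\|_{A_{t-1}}^2 .$$
Expanding the update in step 3 gives
$$-\frac{x_tr_t}{\hat b_t}=\tfrac12\|\theta-\hat\theta_t\|_{A_t}^2-\tfrac12\|\theta-\tilde\theta_{t+1}\|_{A_t}^2+\frac{x_t^2}{2\hat b_t^2}K_t^\top A_t^{-1}K_t .$$
Now $\|\theta-\hat\theta_t\|_{A_t}^2-\|\theta-\hat\theta_t\|_{A_{t-1}}^2=x_tr_t^2/\kappa^2$. Since $x_t\le1\le\hat b_t$,
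$$\frac{x_t^2}{\hat b_t^2}K_t^\top A_t^{-1}K_t\le\kappa^2\operatorname{tr}\big(A_t^{-1}(A_t-A_{t-1})\big)\le\kappa^2\log\frac{\det A_t}{\det A_{t-1}} .$$
Adding these relations, telescoping, and using $\|K_t\|_2^2\le N^2+1$, we obtain
$$\sum_t\big[\ell_t(\hat b_t)-\ell_t(b_t)\big]\le\frac12+\frac{\kappa^2(p+1)}2\log\Big(1+(pW_{\max}^2+\kappa^2)N(N^2+1)\Big). \tag{9}$$

Let $\rho_t=\log(\lambda_t/b_t)$. Clipping does not affect $b_t$, so Lemma 2 applies. We have the identity
$$\ell_t(\hat b_te^{\rho_t})-\ell_t(\lambda_t)=\ell_t(\hat b_t)-\ell_t(b_t)+\delta(e^{\rho_t}-1)r_t .$$
The last term is at most $\kappa^2\delta|\rho_t|$. Its sum over times and actors is at most $C\min\{MV,pT\}$. Adding (9) for all actors, and Lemma 4 for the base rates $\hat b_t$, proves the theorem.

The remark after the theorem follows from (8), (9) and Lemma 2. ∎

## Appendix G: Proof of Theorem 4

With $\bar N=pn$, condition (2) gives $\log D\le C\log T$. The upper bound is therefore Theorem 2.

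For the lower bound, put $U=pT$ and place all events at the right ends of bins, so that $y_t=ax_t$. We prove that $\mathcal R(s,V)\ge c\Psi(V)$ for $V\ge U^{-1/2}$, and that $\mathcal R(s,0)\ge c\,ps\log T$. These two bounds suffice, because $\mathcal R$ is nondecreasing in $V$ and $\Psi(V)\le1$ for $V<U^{-1/2}$.

### 1) The tracking term

Since $\Psi(U)\ge U/2$, we may assume $V\le U$. Put $z=U/V\in[1,U^{3/2}]$.

Take $W=0$, and let all $x_{t,k}$ be independent Bernoulli$(\delta)$ variables. The rate $1$ minimizes the conditional expected loss. Thus $\mathcal R(s,V)$ is at least the expected gain, over the constant rate $1$, of any admissible comparator chosen in hindsight.

**A block construction.** Choose integers $1\le l\le\lceil H\rceil$ and $r\in(\nu,l]$, where $\nu=l\delta$. Note that $l\le n$, since $M\le T$. Put
$$\theta=r-\nu,\qquad q=\mathbb P(\mathrm{Bin}(l,\delta)\ge r).$$
Divide the bins of each actor into $\lfloor n/l\rfloor$ blocks of length $l$. Call a block *good* if it contains at least $r$ events. The number $Y$ of good blocks is binomial, with mean at least $Uq/(2\nu)$.

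Let the comparator equal $1+\epsilon$ on good blocks and $1$ elsewhere, where
$$\epsilon=\min\{1,\ \theta/\nu,\ V/(3Y)\}.$$
Each good block adds at most $\epsilon(1+(l-1)(1-a)+a)\le3\epsilon$ to the deviation, so the comparator is admissible. Its gain on a good block is at least
$$(\nu+\theta)\log(1+\epsilon)-\nu\epsilon\ge\theta\epsilon\log2-\nu\epsilon^2/2\ge\theta\epsilon/6 .$$
If $\mathbb EY\ge1$, the Paley–Zygmund inequality gives $\mathbb P(Y\ge\mathbb EY/2)\ge1/8$. Consequently,
$$\mathcal R(s,V)\ge c\,\theta V\min\Big\{1,\ \frac{zq}\nu\min\Big(1,\frac\theta\nu\Big)\Big\}\qquad\text{provided }Uq\ge2\nu. \tag{10}$$

**A tail bound.** Let $I=\mathrm{KL}(\mathrm{Bin}(l,r/l)\|\mathrm{Bin}(l,\delta))$. The chi-square bound for each trial gives $I\le2\theta^2/\nu$, and the explicit formula gives $I\le r\log(r/\nu)$. Using the first when $\theta\le\nu$ and the second otherwise, we get $I\le3\theta\log(1+\theta/\nu)$.

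If the mean of a binomial law is an integer, then it is a median [16]. So $\mathbb P(\mathrm{Bin}(l,r/l)\ge r)\ge1/2$, and data processing gives $I\ge\frac12\log(1/q)-\log2$. Hence
$$q\ge\tfrac14\exp\big(-6\theta\log(1+\theta/\nu)\big). \tag{11}$$

**Choice of blocks.** The choice $l=r=1$ has $q=\nu=\delta$ and $\theta\ge3/4$. Then (10) gives $\mathcal R(s,V)\ge cV$, which settles the case $\psi<144$. Assume from now on that $\psi\ge144$. By (2), $U/M$ exceeds any given constant once $T_0$ is large.

*Suppose $z\le M^{3/2}$.* Take $l=\lceil z^{2/3}/\delta\rceil\le\lceil H\rceil$ and $r=\lceil\nu+\sqrt\nu\rceil$. Then
$$z^{2/3}\le\nu\le2z^{2/3}\le2M,\qquad r\le3\nu\le l,\qquad\sqrt\nu\le\theta\le2\sqrt\nu .$$
By (11), $q\ge e^{-24}/4$, so $Uq\ge2\nu$. The second entry of the minimum in (10) is at least $qz\nu^{-3/2}\ge c$. Thus $\mathcal R(s,V)\ge cVz^{1/3}\ge c\Psi(V)$.

*Suppose $z>M^{3/2}$.* Take $l=\lceil H\rceil$ and $r=\min\{l,\lceil\nu+\psi/144\rceil\}$. Then $M\le\nu\le2M$ and
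$$\min\{3H/4,\ \psi/144\}\le\theta\le\psi/72. \tag{12}$$
We claim that $\psi\log(1+\psi/M)\le6L$. If $L\le M$, this follows from $\psi\le2\sqrt{ML}$. If $L>M$, then $g\le2\sqrt{L/M}$ gives $\psi\le3L/g$, and $\psi\le2L$ gives $\log(1+\psi/M)\le2g$. This proves the claim.

By (11), (12) and $e^L\le4zM^{-3/2}$,
$$q\ge\tfrac14e^{-L/2}\ge\tfrac18z^{-1/2}M^{3/4}.$$
Since $z\le U^{3/2}$, we have $Uq/\nu\ge(U/M)^{1/4}/16\ge2$. Also $H\ge4M$ and $\psi\ge\sqrt M$, so (12) gives $\min(1,\theta/\nu)\ge c\min(1,M^{-1/2})$. Therefore
$$\frac{zq}\nu\min\Big(1,\frac\theta\nu\Big)\ge c\,z^{1/2}M^{-1/4}\min(1,M^{-1/2})\ge c,$$
because $z\ge\max(1,M^{3/2})$. Now (10) and (12) give $\mathcal R(s,V)\ge cV\min\{H,\psi\}\ge c\Psi(V)$.

### 2) The network term

We follow the standard approach of bounding regret below by mutual information (see [17]). Put $\beta=T^{1/20}$, which is large when $T_0$ is.

**Construction.** Draw vectors $w_1,\dots,w_p\in\mathbb R^s$ with independent entries, uniform on $\beta^{-4}\{0,1,\dots,\lfloor\beta\rfloor\}$. Let row $k$ of $W$ be $w_k/a$, followed by zeros. By (2), $W\in\mathcal W$.

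Let $\bar x_t$ denote the first $s$ coordinates of $x_t$. Define
$$Z_1=0,\qquad Z_{t+1}=aZ_t+\bar x_t,\qquad\lambda_{t,k}=1+\langle w_k,Z_t\rangle .$$
Then $V_W(\boldsymbol\lambda)=0$. Let $\chi_t$ be the indicator that $\|Z_u\|_\infty\le5\beta+1$ for all $u\le t$. Given $W$ and the past, draw the $x_{t,k}$ independently from Bernoulli$(\chi_t\delta\lambda_{t,k})$. We always have $\|Z_t\|_\infty\le6\beta$. Hence $\|Z_t\|_2^2\le36\beta^3$ and $\lambda_{t,k}\in[1,2]$.

Each conditional event probability is at most $2\delta$, and $e^u-1\le2u$ on $[0,1]$. Iterated conditioning therefore gives $\mathbb Ee^{Z_{t,j}}\le e^{4M}$. If $\chi_n=0$, then some pair $(t,j)$ has $Z_{t,j}>5\beta$ and $x_{t,j}=1$. So
$$\mathbb P(\chi_n=0)\le sn\cdot2\delta\,e^{4M-5\beta}\le2pTe^{-\beta}. \tag{13}$$

**The data determine the network.** Define
$$\Sigma=\delta\sum_t\chi_tZ_tZ_t^\top,\qquad S_k=\sum_t\chi_t(x_{t,k}-\delta)Z_t .$$
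Given $W$, the vector $S_k-\Sigma w_k$ is a sum of martingale differences. Thus
$$\sum_k\mathbb E\|S_k-\Sigma w_k\|_2^2\le72\beta^4T .$$

Next let
$$\Delta_t=Z_{t+1}Z_{t+1}^\top-a^2Z_tZ_t^\top=\bar x_t\bar x_t^\top+a(Z_t\bar x_t^\top+\bar x_tZ_t^\top),$$
and let $\Xi=\sum_t(\Delta_t-\mathbb E_t\Delta_t)$, where $\mathbb E_t$ conditions on $W$ and the past. We have $\|\Delta_t\|_F\le13\beta^2$, and $\Delta_t\ne0$ with conditional probability at most $2s\delta$. Hence $\mathbb E\|\Xi\|_F^2\le338\beta^5T$.

By (13) and Markov's inequality, with probability at least $1/2$,
$$\chi_n=1,\qquad\|\Xi\|_F\le\beta^{13},\qquad\max_k\|S_k-\Sigma w_k\|_2\le\beta^{13}. \tag{14}$$

Assume (14), and let $v$ be any unit vector. Each $x_{t,j}$ has conditional variance at least $\delta/2$, so
$$v^\top(\mathbb E_t\Delta_t)v\ge\frac\delta2-4\delta\sqrt s\,|\langle v,Z_t\rangle|\ge\frac\delta4-16s\delta\langle v,Z_t\rangle^2 .$$
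On the other hand, $1-a^2\le2\delta/M$, so
$$\sum_tv^\top\Delta_tv=\langle v,Z_{n+1}\rangle^2+(1-a^2)\sum_t\langle v,Z_t\rangle^2\le36\beta^3+2\beta\,v^\top\Sigma v .$$
Together these give
$$18\beta\,v^\top\Sigma v\ge\beta^{20}/4-36\beta^3-\beta^{13}.$$
For large $\beta$, the least eigenvalue of $\Sigma$ is therefore at least $\beta^{18}$. Then $\|\Sigma^{-1}S_k-w_k\|_2\le\beta^{-5}$, and rounding to the grid recovers every $w_k$. By Fano's inequality, the mutual information between the network and the data satisfies
$$I(W;x)\ge\tfrac12ps\log\beta-\log2. \tag{15}$$

**From information to regret.** Let $u_{t,k}$ be the prediction $\hat\lambda_{t,k}$ clipped to $[1,2]$. Dropping indices, the conditional expected regret at one actor when $\chi_t=1$ is
$$\delta\Big(\hat\lambda-\lambda-\lambda\log\frac{\hat\lambda}\lambda\Big)\ge\frac\delta8(u-\lambda)^2\ge\frac1{16}\mathrm{KL}\big(\mathrm{Ber}(\delta\lambda)\,\|\,\mathrm{Ber}(\delta u)\big).$$
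For the first inequality, clipping can only decrease the left side, whose second derivative in $\hat\lambda$ is at least $\delta/4$ on $[1,2]$. The second inequality is the chi-square bound, with $\delta u\le1/2$. When $\chi_t=0$, the regret at one actor is at least $-2\delta$.

Let $\mathbb Q$ be the law of the data under the conditional event probabilities $\chi_t\delta u_{t,k}$. This law does not depend on $W$. By the chain rule, the expected sum of the above divergences over the times with $\chi_t=1$ equals $\mathbb E\,\mathrm{KL}(\mathbb P_W\|\mathbb Q)$, which is at least $I(W;x)$. By (13) and (15),
$$\mathbb E\,R(\boldsymbol\lambda)\ge\frac1{16}I(W;x)-4p^2T^2e^{-\beta}\ge c\,ps\log T .$$
This holds for every forecaster, which completes the proof. ∎
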